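# Sparse Plus Low Rank Matrix Decomposition: Certifiable Optimality in Polynomial Time on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of approximating a matrix by a rank-constrained matrix plus a cardinality-constrained matrix, with or without ridge penalties. The problem is NP-hard, and branch-and-bound has certified it to within five percent only for matrices of order about 25. We prove that it can be solved exactly, in polynomial time, on noisy planted instances with an incoherent and sufficiently strong signal. The result allows a constant fraction of corrupted entries, needs no regularization, and assumes no gap between outliers and noise. Our algorithm checks every condition that it relies on. Any answer it returns is therefore the global optimum, whatever the origin of the data. It first certifies that every optimum lies in a small entrywise neighborhood of a computed matrix, and then screens the sparsity pattern until $O(\log n)$ entries remain undecided. On the same instances with a constant outlier budget, every branch-and-bound tree based on the perspective relaxation needs $\exp(\Omega(n^2))$ leaves.

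**Keywords:** Sparsity; Rank; Robust PCA; Certifiable Optimality; Safe Screening; Average-Case Analysis

## 1. Introduction

Given $D\in\mathbb R^{n\times n}$, positive integers $k_0,k_1$, and $\lambda,\mu\ge0$, the *Sparse Plus Low Rank* (SLR) problem of Bertsimas, Cory-Wright and Johnson (2023) is

$$
\min_{X,Y}\ \|D-X-Y\|_F^2+\lambda\|X\|_F^2+\mu\|Y\|_F^2\quad\text{s.t.}\quad \mathrm{Rank}(X)\le k_0,\quad \|Y\|_0\le k_1. \tag{1}
$$

The case $\lambda=\mu=0$ is the robust PCA formulation of Zhou and Tao (2011). It is NP-hard already for $k_0=1$ (Gillis and Vavasis, 2018).

Most guarantees in robust PCA depend on properties of a ground truth that the user cannot inspect. Bertsimas, Cory-Wright and Johnson ask instead for a certificate of optimality computed from $D$. They obtain one by branch-and-bound, which reaches $n=25$ at a tolerance of five percent. On larger instances their semidefinite bound leaves gaps of 70 to 96 percent. They name the scalability of certification as the direction for further work.

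Dense noise is what makes the question difficult. The optimal support is then not the planted support. Moreover, the residuals fill the neighborhood of the threshold that separates outliers from inliers. When $k_1$ is of order $n^2$, about $n$ residuals lie within $1/n$ of that threshold, and reclassifying one entry moves its row and column by that same amount. These decisions cannot be made one at a time.

We show that they can nevertheless all be made, and certified, in polynomial time.

### 1.1 Contribution and Structure

We make three contributions.

- **A verifiable global reduction.** We give conditions on a computed matrix, which we call an *anchor*, that confine every optimum of (1) to a small entrywise neighborhood of it (Section 4). Competing solutions need not be incoherent or bounded. Inside this neighborhood, alternating minimization solves the problem for each relevant sparsity pattern (Section 3).
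- **An exact polynomial-time algorithm.** We give a screening algorithm that never returns a wrong answer (Section 5). We prove that it succeeds with high probability on planted instances (Section 6). The exponent of its running time does not depend on $k_0$ or $k_1$.
- **A separation from branch-and-bound.** We prove an exponential lower bound, on the same instances, for every tree built on the perspective relaxation (Section 7).

Section 2 reviews earlier work and states the main results.

**Notation.** An *entry* is a pair $e=(i,j)$, and a *line* is a row or a column. We write $\|M\|_\infty=\max_e|M_e|$, and $\|M\|_{\rm av}$ for the largest average of $|M_e|$ over a line. Absolute values and inequalities between matrices are entrywise. A *pattern* is a binary matrix $Z$, and $\#Z$ is its number of ones. We let $\mathcal P(M)$ be a best rank-$k_0$ approximation of $M$. For $e=(i,j)$ and $e'=(i',j')$, let

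$$
K_{ee'}=\frac{\mathbf 1\{i=i'\}+\mathbf 1\{j=j'\}}{n}+\frac1{n^2},\qquad (\mathcal KM)_e=\sum_{e'}K_{ee'}M_{e'}.
$$

Thus $(\mathcal KM)_e$ is the sum of a row average, a column average and the overall average.

## 2. Literature Review and Main Results

In this section, we review work on Problem (1) and credit the ideas we borrow. We then define anchors and state our results.

### 2.1 Literature Review

**Exact methods.** Lee and Zou (2014) and Bertsimas, Cory-Wright and Johnson (2023) use branch-and-bound, with no subexponential bound on the tree size. The latter also prove that alternating minimization is optimal for a *fixed* pattern, given a spectral gap and $\lambda+2\mu/(1+\mu)>1$. This inequality fails for large $n$ at the scale $\lambda,\mu=\Theta(n^{-1/2})$ of their experiments. Cory-Wright and Pauphilet (2026) give a lifted semidefinite relaxation for unregularized SLR. Certifiable methods for trimmed losses have also been developed for geometric estimation (Yang and Carlone, 2020) and regression (Meng et al., 2026).

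**Recovery and approximation.** Convex and nonconvex estimators recover or approximate an incoherent ground truth (Candès et al., 2011; Chandrasekaran et al., 2011; Netrapalli et al., 2014; Chen et al., 2021). These results do not identify the minimizer of (1) under dense noise. Gong et al. (2026) show that the ground truth is a local minimizer of a factorized $\ell_1$ loss under sparse corruption. Cohen-Addad et al. (2024) give an approximation scheme for the $\ell_0$ loss at fixed rank. We know of no earlier polynomial-time algorithm that solves (1) exactly when the noise has positive density at the outlier threshold.

**Techniques.** Fixing variables by optimality tests is known as safe screening (e.g., Atamtürk and Gómez, 2020). Reducing a random instance to a small core goes back to work on the knapsack problem (Goldberg and Marchetti-Spaccamela, 1984). That random fields leave only small undecided clusters is used for sparse Ising models by Helmuth et al. (2023), and a related exact method is studied empirically by Zintchenko et al. (2015). Our problem has two further features: all pairs of variables interact, and a cardinality constraint couples them.

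We also use deferred decisions (Knuth et al., 1990), isolation (Beier and Vöcking, 2006), volume sampling (Avron and Boutsidis, 2013), and a shrinking-threshold initialization in the manner of Netrapalli et al. (2014). Section 7 uses the midpoint argument of Lubin et al. (2022) and Dey et al. (2023).

### 2.2 Anchors

Let $\theta=\mu/(1+\mu)$. For $Z\in[0,1]^{n\times n}$, define

$$
f_Z(X)=\sum_e\big(1-(1-\theta)Z_e\big)(D_e-X_e)^2+\lambda\|X\|_F^2 .
$$

For a pattern $Z$, this is the minimum of the objective of (1) over $Y$ supported on $Z$. It is attained only at $Y=(1-\theta)Z\circ(D-X)$. Hence (1) amounts to minimizing $f_Z(X)$ subject to $\mathrm{Rank}(X)\le k_0$ and $\#Z=k_1$. We call a minimizer $(X,Z)$ an *optimal pair*.

Throughout, $B\ge4$ is a parameter that may grow with $n$, and $\varepsilon=B^{-p}$ for a sufficiently large absolute constant $p$. The letter $C$ denotes quantities of the form $B^{O(1)}$, whose exponents are absolute and independent of $p$. In particular, $C$ times a fixed positive power of $\varepsilon$ is as small as we need.

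**Definition 1.** Let $L$ have rank $k_0$ and thin singular value decomposition $U\Sigma V^\top$. Put $R=D-L$ and $a=\sigma_{k_0}(L)/n$. We call $L$ an *anchor for $D$ at scale $t>0$* if:

- **(A1)** every row of $U$ and of $V$ has squared norm at most $B/n$, and $\sigma_1(L)\le B\sigma_{k_0}(L)$;
- **(A2)** $\max(t,\ \theta\|R\|_\infty)\le Ba$;
- **(A3)** on every line, the average of $\min(R_e^2,t^2)+\theta R_e^2+\lambda L_e^2$ is at most $\varepsilon^2t^2$.

The anchor is *strong* if these conditions hold with $B/2$ and $\varepsilon^2$ in place of $B$ and $\varepsilon$.

One SVD checks all three conditions. They imply

$$
k_0\le B,\qquad \|L\|_\infty\le B^2a,\qquad \lambda\le \varepsilon^2t^2/a^2\le1,\qquad \lambda\|L\|_\infty\le C\varepsilon^2t. \tag{2}
$$

They also imply that $\Omega=\{e:|R_e|\ge t/2\}$ has at most $4\varepsilon^2n$ entries on each line. This set is nonempty in all our applications, so we may assume $n\ge1/(4\varepsilon^2)$.

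### 2.3 Main Results

**Assumption 1.** We have $D=L+E$, where $L$ is a deterministic matrix of rank $k_0$ and $E$ has independent entries. There are $t>0$ and $0<\gamma\le\varepsilon$ such that $\sigma_1(L)\le2^nt$ and, on the set

$$
W=\{x:\ 0.98t\le|x|\le1.02t\},
$$

each $E_e$ has a density between $\gamma^{5/4}/t$ and $\gamma/t$.

Let $\mathcal G$ be the event that $L$ is a strong anchor for $D$ at scale $t$ and the $k_1$-th largest $|E_e|$ lies in $[0.99t,1.01t]$.

We measure running time in arithmetic operations and SVDs. The optimal $X$ is generally irrational, so an exact solution consists of the optimal pattern and a procedure that produces the digits of $X$.

**Theorem 2.** *Given $(D,k_0,k_1,\lambda,\mu,B)$, the deterministic Algorithm 2 runs in time $(n\log(2+\mu))^{O(1)}$. It either declines or returns a pattern $Z$.*

*(a) For every input, if it returns $Z$, then (1) has a unique optimal solution $(X^\star,Y^\star)$, and $Y^\star=Z\circ(D-X^\star)/(1+\mu)$. Alternating minimization with $Z$ fixed, started at the computed anchor, converges to $X^\star$ and at least halves the entrywise error at each step.*

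*(b) Under Assumption 1, the probability that $\mathcal G$ holds and the algorithm declines is at most $n^{-5}$.*

Since $B$ may be a small power of $n$, the theorem permits polynomially growing rank. For fixed $B$, it covers the usual Gaussian model (proof deferred to Appendix A).

**Corollary 3.** *For each fixed $B$ there is $\beta_0>0$ with the following property. Let $D=L+S+N$, where all entries of $S$ and $N$ are independent, $N_e$ is standard Gaussian, $|S_e|\le s$, and $S_e\ne0$ with probability $\alpha$. Suppose that $L$ satisfies (A1) with $B/2$, that $k_1\to\infty$ with $k_1\le\beta_0n^2$, and that*

$$
n\sqrt{\log(n^2/k_1)}\le\sigma_{k_0}(L)\le\sigma_1(L)\le2^n,\qquad \lambda\|L\|_\infty^2\le1,\qquad \mu(s^2+\log n)\le1 .
$$

*Suppose also that one of the following holds:*

*(i) $k_1\ge2\alpha n^2$;*

*(ii) $k_1\ge\alpha n^2$, the nonzero entries of $S$ are uniform on $[-s,s]$, and $\sigma_{k_0}(L)\ge ns$.*

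*Then Algorithm 2 solves (1) exactly with probability tending to one.*

With $\lambda=\mu=0$, case (i) allows a constant fraction of corruptions of arbitrary magnitude. The corollary also allows $\lambda,\mu=\Theta(n^{-1/2})$.

## 3. Alternating Minimization Near an Anchor

In this section, we analyze the problem for a fixed pattern and measure how strongly the entries of the pattern interact. We then show how to find an anchor. Our basic tool is an entrywise perturbation bound (proof deferred to Appendix A).

**Lemma 4.** *Let $L$ satisfy (A1). Suppose that $F$ and $F'$ both have $\|\cdot\|_\infty\le B^{10}a$ and $\|\cdot\|_{\rm av}\le a/(20B^2)$. Then $\mathcal P(L+F)$ is unique, and*

$$
|\mathcal P(L+F)-\mathcal P(L+F')|\le C\,\mathcal K|F-F'| .
$$

### 3.1 Optimality for a Fixed Sparsity Pattern

Let $L$ be an anchor at scale $t$. Call $e$ a *window entry* if $t/2\le|R_e|\le2t$. Call $Z\in[0,1]^{n\times n}$ *admissible* if it is $0$ where $|R_e|<t/2$ and $1$ where $|R_e|>2t$. Define

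$$
\mathcal N=\{X:\mathrm{Rank}(X)\le k_0,\ \|X-L\|_\infty\le t\},\qquad 
T_Z(X)=\frac{\mathcal P\big(D-(1-\theta)Z\circ(D-X)\big)}{1+\lambda}.
$$

For a pattern $Z$, the map $T_Z$ is one step of the fixed-pattern method of Bertsimas, Cory-Wright and Johnson (2023).

**Proposition 5.** *Let $Z$ be admissible.*

*(a) The map $T_Z$ is a $\frac12$-contraction of $\mathcal N$ in $\|\cdot\|_\infty$. Its fixed point $X(Z)$ is the unique minimizer of $f_Z$ on $\mathcal N$, and $\|X(Z)-L\|_\infty\le C\varepsilon t$.*

*(b) Suppose that $L$ is also an anchor for $D'$ at scale $t$, and that $Z'$ is admissible for $D'$. Suppose that $(Z,D)$ and $(Z',D')$ differ only on entries that are window entries for both. Put $d=|Z-Z'|+|D-D'|/t$. Then the two fixed points satisfy $|X-X'|\le Ct\,\mathcal Kd$.*

**Proof.** (a) For $X\in\mathcal N$, the argument of $\mathcal P$ is $L+F$, where

$$
F_e=\big(1-(1-\theta)Z_e\big)R_e+(1-\theta)Z_e(X_e-L_e).
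$$

By admissibility, $|F_e|\le2\min(|R_e|,t)+\theta|R_e|+t\mathbf 1\{e\in\Omega\}$. So $\|F\|_\infty\le4Ba$, and $\|F\|_{\rm av}\le4\varepsilon t$ by (A3) and the Cauchy–Schwarz inequality. Lemma 4 with $F'=0$, together with (2), gives $\|T_Z(X)-L\|_\infty\le C\varepsilon t$. The lemma also gives

$$
|T_Z(X)-T_Z(X')|\le C\,\mathcal K(\mathbf 1_\Omega\circ|X-X'|)\le C\varepsilon^2\|X-X'\|_\infty .
$$

Now consider the function $X'\mapsto f_Z(X')+(1-\theta)\sum_eZ_e(X'_e-X_e)^2$. It majorizes $f_Z$ and agrees with it at $X$. Up to a constant it equals $(1+\lambda)\|X'-(L+F)/(1+\lambda)\|_F^2$, so its unique minimizer of rank at most $k_0$ is $T_Z(X)$. Hence $T_Z$ strictly decreases $f_Z$ except at the fixed point. Since $\mathcal N$ is compact, this proves (a).

(b) Put $G=\mathbf 1_\Omega\circ|X-X'|+td$. The two perturbations satisfy $|F-F'|\le3G$, so $|X-X'|\le C\mathcal KG$. Let $r_i$, $c_j$ and $m$ be the row, column and overall averages of $G$. Then

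$$
G_{ij}\le td_{ij}+C\,\mathbf 1\{(i,j)\in\Omega\}\,(r_i+c_j+m).
$$

Averaging over all entries gives $m\le t\,\mathrm{avg}(d)+C\varepsilon^2m$, so $m\le2t\,\mathrm{avg}(d)$. Averaging over row $i$, and using that the $c_j$ have mean $m$, gives $r_i\le t\,\mathrm{avg}_j(d_{ij})+C\varepsilon^2r_i+Cm$. Columns are symmetric. Therefore $\mathcal KG\le Ct\,\mathcal Kd$. ∎

### 3.2 Interactions Between Entries

Define $\Phi(Z)=f_Z(X(Z))/(1-\theta)$. This is a minimum of functions affine in $Z$, over a compact set, with a unique minimizer. Danskin's theorem gives $\partial\Phi/\partial Z_e=-(D_e-X_e(Z))^2$.

Write $Z^{e\leftarrow x}$ for $Z$ with entry $e$ set to $x$. The *gain* of a window entry $e$ is

$$
g_e(Z)=\Phi(Z^{e\leftarrow0})-\Phi(Z^{e\leftarrow1})=\int_0^1\big(D_e-X_e(Z^{e\leftarrow x})\big)^2\,dx .
$$

It does not depend on $Z_e$.

**Proposition 6.** *In the setting of Proposition 5, every window entry $e$ has the following properties.*

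*(a) $|g_e(Z)-R_e^2|\le C\varepsilon t^2$.*

*(b) If $D_e=D'_e$, then $|g_e(Z;D)-g_e(Z';D')|\le Ct^2\sum_{e'\ne e}K_{ee'}d_{e'}$.*

*(c) Let $Z$ and $Z'$ be admissible patterns with $Z_e=0$ and $Z'_e=1$. Vary $D_e$ alone, so that $R_e$ keeps its sign, $e$ remains a window entry, and $L$ remains an anchor. Then $\Phi(Z)-\Phi(Z')$ is an increasing function of $|R_e|$, with difference quotients in $[t/2,5t]$.*

**Proof.** Parts (a) and (b) follow from the integral formula and Proposition 5.

For (c), pass from $Z$ to $Z'$ one entry at a time. This writes the difference as a gain of $e$ plus signed gains of distinct other entries of $\Omega$. Let $D_e$ move by $x$. Then $X_e$ moves by at most $C|x|/n$, so the gain of $e$ has difference quotients in $[0.9t,4.1t]$. By (b), the other gains move in total by at most $Ct|x|\sum_{e'\in\Omega}K_{e'e}\le C\varepsilon^2t|x|$. ∎

### 3.3 Finding an Anchor

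Let $\mathrm{clip}_\delta$ truncate each entry to $[-\delta,\delta]$.

> **Algorithm 1 (Anchor search).** Let $q$ be the $\lceil n^2/(4B^4)\rceil$-th largest $|D_e|$. Set $X_0=0$ and $\delta_0=4B^2q$. For $r=0,\dots,2n$, compute
> $$X_{r+1}=\mathcal P\big(X_r+\mathrm{clip}_{2\delta_r}(D-X_r)\big),\qquad\delta_{r+1}=\delta_r/2 .$$
> Return the first iterate $\hat X$ that is an anchor at scale $\hat t$, where $\hat t$ is the $k_1$-th largest entry of $|D-\hat X|$. If there is none, decline.

**Proposition 7.** *Under Assumption 1, Algorithm 1 returns an anchor whenever $\mathcal G$ holds.*

The proof is deferred to Appendix A.

## 4. A Global Reduction to a Binary Problem

In this section, we prove that an anchor excludes every distant solution. Competitors may have arbitrarily large entries, so perturbation theory does not apply to them. We instead show that a competitor agrees with the anchor on most lines, and that repairing its other lines strictly improves it.

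**Theorem 8.** *Let $L$ be an anchor at scale $t$, where $t$ is the $k_1$-th largest $|R_e|$. Then (1) attains its minimum. Every optimal pair $(X,Z)$ satisfies $\|X-L\|_\infty\le C\varepsilon t$ and $X=X(Z)$. Moreover, $Z_e=\mathbf 1\{|R_e|>t\}$ whenever $\big||R_e|-t\big|>C\varepsilon t$.*

**Proof.** Rescale so that $t=1$. Then $a\ge1/B$. Let $\bar f(X)=\min_{\#Z=k_1}f_Z(X)$. For $s>0$, define

$$
\ell_s(X)_e=\theta(D_e-X_e)^2+(1-\theta)\min\big((D_e-X_e)^2,s^2\big)+\lambda X_e^2 .
$$

Then

$$
\bar f(X)\ge\sum_e\ell_s(X)_e-(1-\theta)k_1s^2, \tag{3}
$$

with equality when $s$ is the $k_1$-th largest entry of $|D-X|$.

Let $X$ have rank at most $k_0$, with $\bar f(X)\le\bar f(L)$. Put $\Delta=X-L$ and $\rho(x)=\min(x^2,1)$. By (3) with $s=1$ and (A3), $\sum_e\rho(D_e-X_e)\le\varepsilon^2n^2$. Since $\rho(x+y)\le2\rho(x)+2\rho(y)$,

$$
\sum_e\rho(\Delta_e)\le4\varepsilon^2n^2. \tag{4}
$$

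*Step 1: a factorization that is accurate on most lines.* Write $L=a\bar U\bar V^\top$, where $\bar U=\sqrt n\,U$ and $\bar V=\sqrt n\,V\Sigma/\sigma_{k_0}(L)$. The rows $\bar u_i$ and $\bar v_j$ have norm at most $C$, and $\bar U^\top\bar U,\ \bar V^\top\bar V\succeq n\mathbb I$.

Draw $k_0$-element sets $I$ and $J$ independently, with probabilities $\det(U_I)^2$ and $\det(V_J)^2$. By the Cauchy–Binet formula these are distributions, and $\mathbb P(i\in I)=\|U_i\|^2\le B/n$. By Cramer's rule, $\det(U_I)^2\|U_I^{-1}\|_F^2$ is the sum of the squared minors of $U_I$ of order $k_0-1$. Cauchy–Binet then gives $\mathbb E\|U_I^{-1}\|_F^2\le k_0n$. The same statements hold for $J$.

By (4) and Markov's inequality, some $I$ and $J$ satisfy

$$
\|\bar U_I^{-1}\|,\ \|\bar V_J^{-1}\|\le C,\qquad\sum_{I\times J}\rho(\Delta_e)\le C\varepsilon^2,\qquad\sum_{I\times[n]}\rho(\Delta_e)+\sum_{[n]\times J}\rho(\Delta_e)\le C\varepsilon^2n .
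$$

Define $u_i$ by $X_{i,J}^\top=a\bar V_Ju_i$. Then $x_i:=a\|u_i-\bar u_i\|\le C\|\Delta_{i,J}\|$, which is at most $C\varepsilon$ for $i\in I$. So the matrix $Q$ with rows $(u_i)_{i\in I}$ is invertible, with $\|Q^{-1}\|\le C$.

Define $v_j$ by $X_{I,j}=aQv_j$. The submatrix $X_{I,J}=aQ\bar V_J^\top$ is invertible and $\mathrm{Rank}(X)\le k_0$. Hence

$$
X_{ij}=X_{i,J}X_{I,J}^{-1}X_{I,j}=a\langle u_i,v_j\rangle .
$$

Also $aQ(v_j-\bar v_j)=\Delta_{I,j}-a(Q-\bar U_I)\bar v_j$, so $y_j:=a\|v_j-\bar v_j\|\le C\|\Delta_{I,j}\|+C\varepsilon$. It follows that

$$
\sum_i\rho(x_i)+\sum_j\rho(y_j)\le C\varepsilon^2n. \tag{5}
$$

*Step 2: repairing the other lines.* Let $\delta=C_1\varepsilon$, where $C_1=B^{O(1)}$ is large. The constants $C$ in this step do not depend on $C_1$. Call row $i$ *bad* if $x_i>\delta$, and column $j$ *bad* if $y_j>\delta$.

Form $X'$ by resetting $u_i$ to $\bar u_i$ on bad rows and $v_j$ to $\bar v_j$ on bad columns. Then $\|X'-L\|_\infty\le C\delta$. So the $k_1$-th largest entry $s$ of $|D-X'|$ lies in $[1/2,2]$.

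Consider a bad row $i$, and let $z=a(u_i-\bar u_i)$. The numbers $\langle z,\bar v_j\rangle^2$ have mean at least $\|z\|^2$ and maximum at most $C\|z\|^2$. So at least $n/C$ indices $j$ satisfy $|\langle z,\bar v_j\rangle|\ge\|z\|/2$. By (5) and (A3), at least half of them also satisfy $y_j\le C\varepsilon$ and $|R_{ij}|\le C\varepsilon$. For these $j$, the quantity

$$
X_{ij}-D_{ij}=\langle z,\bar v_j\rangle+\langle z,v_j-\bar v_j\rangle+a\langle\bar u_i,v_j-\bar v_j\rangle-R_{ij}
$$

has absolute value at least $\|z\|/4-C\varepsilon\ge\delta/8$. Therefore $\sum_j\ell_s(X)_{ij}\ge n\delta^2/C$.

On the same row, $(X'_{ij}-L_{ij})^2\le C\rho(y_j)$. We also have $\ell_s(X')_e\le8\ell_1(L)_e+4(X'_e-L_e)^2$. Thus $\sum_j\ell_s(X')_{ij}\le C\varepsilon^2n$. Both bounds hold for bad columns by symmetry.

The matrices $X$ and $X'$ agree off the bad lines, and each entry lies on at most two bad lines. If there are $b\ge1$ bad lines, then

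$$
\sum_e\ell_s(X)_e-\sum_e\ell_s(X')_e\ge bn\Big(\frac{\delta^2}{2C}-C\varepsilon^2\Big)>0 .
$$

By (3), $\bar f(X)>\bar f(X')$. If $b=0$, then $X=X'$.

Hence every feasible matrix outside the compact set $\{\mathrm{Rank}(X)\le k_0,\ \|X-L\|_\infty\le C\delta\}$ is strictly worse than some matrix inside it. The minimum is attained, and only in this set. An optimal pattern selects $k_1$ largest residuals, which gives the claim about $Z$. In particular $Z$ is admissible, so $X=X(Z)$ by Proposition 5. ∎

Let $\hat X$ be the output of Algorithm 1, and put $\hat R=D-\hat X$. Call the entries of

$$
\mathcal V=\{e:\ \big||\hat R_e|/\hat t-1\big|\le0.002\}
$$

*free*. Theorem 8 reduces (1) to the binary problem

$$
\min_Z\ \Phi(Z)\quad\text{s.t.}\quad\#Z=k_1,\qquad Z_e=\mathbf 1\{|\hat R_e|>\hat t\}\ \text{ for } e\notin\mathcal V. \tag{6}
$$

## 5. A Screening Algorithm

In this section, we solve (6) by guessing a price for the cardinality constraint and fixing variables at that price. Entries on a common line interact with strength $1/n$, and all other pairs with strength $1/n^2$. We devote one phase to each scale.

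### 5.1 Prices and States

Multiply $D$ by a power of two so that $\hat t\in[1,2)$. By Proposition 6(b), there is a fixed power $\Lambda\ge100$ of $B$ with the following property, for anchors at any scale in $[0.9,2.1]$. Changing $Z$ and $D$ on a set $S$ of window entries, with $D_e$ fixed, changes $g_e$ by at most

$$
\kappa_e(S)=\Lambda\sum_{e'\in S}K_{ee'}. \tag{7}
$$

A *price* is a number $\tau\in n^{-2}\mathbb Z$ with $|\sqrt\tau/\hat t-1|\le0.001$. Put $\Psi(Z)=\Phi(Z)+\tau\,\#Z$. Switching $Z_e$ from $0$ to $1$ changes $\Psi$ by $\tau-g_e(Z)$.

Let $H$ be a set of window entries and $c\in\{0,1\}^H$. Write $Z[c]$ for $Z$ with its values on $H$ replaced by $c$. We say that $c$ *wins $H$ at $Z$ by $M$* if

$$
\Psi(Z[c'])>\Psi(Z[c])+M\qquad\text{for all }c'\ne c .
$$

Each difference $\Psi(Z[c'])-\Psi(Z[c])$ involves at most $|H|$ gains. So (7) gives the following fact.

> **(I)** Changing $Z$ and $D$ on a set $S$ of window entries that share no line with $H$ changes each such difference by at most $|H|\Lambda|S|/n^2$.

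A *state* $(A,Z)$ consists of a set $A$ of undecided entries and a pattern $Z$. Its *completions* are the patterns that agree with $Z$ outside $A$. To *fix* entries is to set their values in $Z$ and remove them from $A$.

We regard entries as edges between rows and columns. The *clusters* of a set of entries are the edge sets of its connected components. A *single* is a cluster with one entry. Let $h=\lceil\log_2n\rceil$.

### 5.2 The Algorithm

> **Algorithm 2 (Exact SLR decomposition).** Run Algorithm 1 and rescale. For every price $\tau$, start from $A=\mathcal V$ and $Z_e=\mathbf 1\{|\hat R_e|>\hat t\}$, and run three phases.
>
> **Phase 1.** Apply Rule 1 for as long as possible.
> - *Rule 1.* If $e\in A$ and $|g_e(Z)-\tau|>2\kappa_e(A)$, fix $Z_e=\mathbf 1\{g_e(Z)>\tau\}$.
>
> Let $\bar A$ be the remaining set. Decline if a cluster of $\bar A$ has more than $h$ entries.
>
> **Phase 2.** Clusters and singles now refer to $\bar A$. At each state, put $\eta=\Lambda(|A|+2h)/n^2$. Let $w\in[0,\infty]$ be the least number such that the *fixed* singles with $|g_e(Z)-\tau|\le w$ include $h$ with value $0$ and $h$ with value $1$, and set $w=\infty$ if there is no such number. Apply Rules 2 and 3 for as long as possible.
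> - *Rule 2.* If $e\in A$ is a single and $|g_e(Z)-\tau|>2\eta$, fix $Z_e=\mathbf 1\{g_e(Z)>\tau\}$.
> - *Rule 3.* If $H\subseteq A$ is a cluster with $|H|\ge2$, and $c$ wins $H$ at $Z$ by $|H|(w+3\eta)$, fix $H$ to $c$.
>
> **Phase 3.** Decline if $|A|>2h$. Otherwise, list all completions with $k_1$ ones.
>
> After all prices, return the listed pattern with the smallest $\Phi$, provided it leads every other listed pattern by at least $n^{-9}$. Otherwise decline.

Rule 3 accounts for the exact cardinality constraint. Changing a cluster may change the number of ones, and the fixed singles can restore that number at a cost of about $w$ each.

There are $O(n^2)$ prices, and each needs $O(n^4)$ evaluations of $\Phi$. By Proposition 5, $O(\log(n(2+\mu)))$ SVDs evaluate $\Phi$ to accuracy $n^{-10}$. This gives the running time in Theorem 2. Every inequality that we use about Rules 1–3 has slack at least $n^{-2}$, so we treat their tests as exact.

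### 5.3 Correctness

**Proposition 9.** *If no phase declines, then every optimal pattern is listed.*

**Proof.** Let $Z^\star$ be optimal. Fewer than $k_1$ entries have $|\hat R_e|>\hat t$, so some entry with $Z^\star_e=1$ has $|\hat R_e|\le\hat t$. By Theorem 8, that entry is free.

Let $e_0$ minimize $g_e(Z^\star)$ over the free entries with $Z_e^\star=1$. By Theorem 8 and Proposition 6(a), $g_{e_0}(Z^\star)$ is within $C\varepsilon$ of $\hat t^2$. So there is a price with $\tau\le g_{e_0}(Z^\star)<\tau+n^{-2}$. Exchanging $e_0$ for another free entry cannot decrease $\Phi$. Hence every free entry $e$ satisfies

$$
Z^\star_e=1\ \Rightarrow\ g_e(Z^\star)\ge\tau,\qquad\quad Z^\star_e=0\ \Rightarrow\ g_e(Z^\star)\le\tau+n^{-2}+\Lambda K_{ee_0}. \tag{8}
$$

We show by induction that $Z^\star$ is a completion of every state reached at this price.

When Rule 1 applies, (7) places $g_e(Z^\star)$ on the same side of $\tau$ as $g_e(Z)$, at a distance greater than $\kappa_e(A)\ge2\Lambda/n$. By (8), the fixed value is $Z_e^\star$. The same bound shows that Rule 1 never fixes $e_0$, so $e_0\in\bar A$.

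When Rule 2 applies, (I) places $g_e(Z^\star)$ on the same side of $\tau$ as $g_e(Z)$, at a distance greater than $\eta$. A single other than $e_0$ shares no line with $e_0$, so $K_{ee_0}=n^{-2}$. Again (8) shows that the fixed value is $Z_e^\star$.

Suppose that Rule 3 applies and $Z^\star$ differs from $c$ on $H$. By (I), passing to $Z^\star[c]$ decreases $\Psi$ by more than $|H|(w+2\eta)$. It changes the number of ones by at most $|H|\le h$. Restore that number by flipping at most $|H|$ of the singles that define $w$. During these flips, the pattern differs from $Z$ on at most $|A|+h$ entries, all in $\bar A$. By (I), each flip increases $\Psi$ by at most $w+\eta$. The result is feasible for (6) and strictly better than $Z^\star$, a contradiction. ∎

Theorem 2(a) now follows from Theorem 8 and Propositions 5 and 9.

For Section 6, we record that the algorithm's decisions are best responses at *every* price.

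**Lemma 10.** *Let $(A,Z)$ be a state reached at the end of Phase 1 or later.*

*(a) Every window entry $e\notin\bar A$ satisfies $|g_e(Z)-\tau|>\Lambda/n$.*

*(b) Let $H$ be a set of window entries that contains every cluster already fixed by Rule 3 that it meets. If $c$ wins $H$ at $Z$ by $0$, then $c$ agrees with $Z$ on $H\setminus A$.*

**Proof.** Let $e\notin\mathcal V$ be a window entry. By Proposition 6(a), for every admissible pattern, $g_e-\tau$ has the sign of $|\hat R_e|-\hat t$ and absolute value at least $10^{-3}$. If instead Rule 1 fixed $e$, then $|g_e-\tau|>2\Lambda/n$ at every completion of the state at that moment, including $Z$. This proves (a).

For (b), no change inside $H$ improves $Z[c]$. The first observation above therefore gives $c_e=Z_e$ for $e\in H\setminus\mathcal V$. So $Z[c]$ is a completion of the initial state.

Now follow the fixing steps in order. By (7) and (I), the values assigned to a set $S$ win $S$ by $0$ at every completion of the preceding state. By induction, this includes $Z[c]$. If $S\subseteq H$, then $Z[c]$ must take these values on $S$. Otherwise $S\cap H=\emptyset$, and it takes them by definition. ∎

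## 6. Probabilistic Analysis

In this section, we prove Theorem 2(b). Every gain depends on all of the noise, and the anchor does too. We handle this by revealing the noise gradually, in a process that starts from $L$ and keeps the unrevealed entries independent. We then show that the algorithm fixes every entry that the process reveals.

### 6.1 Preliminaries

We use the following form of the principle of deferred decisions (proof deferred to Appendix A).

**Lemma 11.** *Let $\omega_u$ be finitely many independent random vectors with laws $\nu_u$. Initially every index is alive, and $\mathcal I_0(u)$ is the whole space. At each of finitely many steps $r$, a measurable set $\mathcal I_{r+1}(u)\subseteq\mathcal I_r(u)$ is chosen for each living $u$, as a function of the history. If $\omega_u\notin\mathcal I_{r+1}(u)$, then $u$ dies and $\omega_u$ is revealed.*

*(a) Given the history, the living $\omega_u$ are independent, with laws $\nu_u$ conditioned on their current sets.*

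*(b) The process can be coupled with independent variables $\xi_u$, uniform on $[0,1]$, so that a living $u$ survives step $r$ exactly when $\xi_u\le\nu_u(\mathcal I_{r+1}(u))$.*

On $\mathcal G$, the matrix $L$ is an anchor at the scale $t'$ given by the $k_1$-th largest $|E_e|$. Applying Theorem 8 to both $L$ and $\hat X$ gives $\|\hat X-L\|_\infty\le C\varepsilon t$ and $|\hat t-t'|\le C\varepsilon t$. Consequently:

- the algorithm uses one of at most two deterministic rescalings, after which $t\in[0.9,2.1]$;
- every price satisfies $|\sqrt\tau/t-1|\le0.012$;
- $\mathcal V\subseteq A_1:=\{e:E_e\in W\}$, and $Z_e=\mathbf 1\{|E_e|>t\}$ outside $A_1$.

For patterns with these values outside $A_1$, the anchors $L$ and $\hat X$ define the same $X(Z)$, by uniqueness of the fixed point. They therefore define the same gains.

We fix a rescaling and one of the at most $n^2$ possible prices. We will show that, with probability at most $n^{-9}$, the event $\mathcal G$ holds and a phase declines at this price.

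First reveal $A_1$ and all of $E$ outside it. Let $\mathcal G_1$ be the event that $L$ remains an anchor at scale $t$ however the noise on $A_1$ is changed within $W$. This event depends only on what has been revealed, and it contains $\mathcal G$. If it fails, we reveal everything and stop. On $\mathcal G_1$, Proposition 6 applies to all such changes. By its parts (a) and (c), as $E_e$ runs through either interval of $W$, the gain $g_e$ runs through an interval containing $[\tau-\Lambda/n,\tau+\Lambda/n]$.

### 6.2 Phase 1 Leaves Small Clusters

At step $r\ge1$, let $A_r$ be the set of living entries. Every other entry has a revealed noise value and a *recorded* binary value. Outside $A_1$, the recorded value is $\mathbf 1\{|E_e|>t\}$. We set $\mathcal I_1(e)=W$.

A *scenario* is a pair of a pattern and a noise matrix that take these values outside $A_r$, with noise in $W$ on $A_r$. For $e\in A_r$, call $x\in W$ *high* if $g_e>\tau+3\kappa_e(A_r)$ in every scenario with noise $x$ at $e$. Call it *low* if $g_e<\tau-3\kappa_e(A_r)$ in every such scenario.

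Let $\mathcal I_{r+1}(e)$ consist of the values in $\mathcal I_r(e)$ that are neither high nor low. When $e$ dies, record $1$ if $E_e$ is high and $0$ if it is low. The process stabilizes within $n^2+1$ steps. Let $A^\circ$ be the final living set, with final sets $\mathcal I^\circ(e)$.

**Lemma 12.** *On $\mathcal G$, we have $\bar A\subseteq A^\circ$, and the algorithm's pattern takes the recorded values outside $A^\circ$.*

**Proof.** Let $(\bar A,Z)$ be the state at the end of Phase 1. We prove the claim for each $A_r$ in turn. It holds for $r=1$.

If it holds for $r$, then $(Z,E)$ is a scenario. An entry $e$ that dies at step $r$ therefore has $|g_e(Z)-\tau|>3\kappa_e(A_r)\ge3\kappa_e(\bar A)$. Since Rule 1 no longer applies, $e\notin\bar A$. By Lemma 10(b) with $H=\{e\}$, its recorded value is $Z_e$. ∎

We next bound the probabilities of the sets $\mathcal I_{r+1}(e)$. Fix one scenario and vary its noise at $e$. By (7), every $x\in\mathcal I_{r+1}(e)$ gives $|g_e-\tau|\le4\kappa_e(A_r)$.

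In the other direction, scenarios of later steps are scenarios of earlier steps, and $\kappa_e(A_r)\ge2\Lambda/n$ for $e\in A_r$. Hence:

> **(J)** If a current scenario with noise $x$ at a living entry $e$ has $|g_e-\tau|\le\Lambda/n$, then $x\in\mathcal I_{r+1}(e)$.

Let $\nu_e$ be the law of $E_e$. Proposition 6(c) and Assumption 1 now give, on $\mathcal G_1$,

$$
\gamma^{5/4}/n\ \le\ \nu_e(\mathcal I_{r+1}(e))\ \le\ 50\gamma\,\kappa_e(A_r). \tag{9}
$$

Let $\xi_e$ be the uniform variables of Lemma 11, and put $\beta=50\Lambda\gamma$. Write $d_\ell$ for the number of entries of $A^\circ$ on line $\ell$. Then

$$
\xi_e\le\beta\Big(\frac{d_i+d_j}n+\frac{|A^\circ|}{n^2}\Big)\qquad\text{for all }e=(i,j)\in A^\circ. \tag{10}
$$

On $\mathcal G_1$, moreover, every entry with $\xi_e\le\gamma^{5/4}/n$ belongs to $A^\circ$.

**Lemma 13.** *Let $\mathcal E$ be the event that $\mathcal G_1$ holds, $|A^\circ|<n/100$, every cluster of $A^\circ$ has at most $h$ entries, and, if $\gamma\ge n^{-0.55}$, the set $A^\circ$ has at least $\gamma^{5/4}n/2$ singles. Then $\mathbb P(\mathcal G_1\setminus\mathcal E)\le4n^{-10}$. Furthermore, for any numbers $x_q\ge0$,*

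$$
\mathbb E\Big[\mathbf 1\{|A^\circ|<n/100\}\prod_{H\text{ cluster of }A^\circ}(1+x_{|H|})\Big]\le\exp\Big(2n\sum_{q\ge1}(C\gamma)^qx_q\Big). \tag{11}
$$

**Proof.** Suppose that $|A^\circ|=m\ge n/100$. There are at most $2^{2m+2n}\le2^{202m}$ possible degree vectors. For each of them, the right side of (10) sums to $3\beta m$ over all $n^2$ entries. So $m$ entries satisfy the inequality with probability at most $(3\beta m)^m/m!\le(9\beta)^m$. Summing over degree vectors and over $m$ gives a probability of at most $n^{-10}$.

Call a connected set $H$ of entries *light* if $\xi_e\le3\beta d_id_j/n$ for all $e=(i,j)\in H$, with degrees taken in $H$. When $|A^\circ|<n/100$, every cluster is light by (10). A given $H$ with $q$ entries is light with probability at most

$$
\Big(\frac{3\beta}n\Big)^q\prod_\ell d_\ell^{\,d_\ell}\le\Big(\frac{27\beta}n\Big)^q\prod_\ell d_\ell!\ .
$$

Such a set touches at most $q+1$ lines. For $q<n$, these can be chosen in at most $(q+1)\binom{2n}{q+1}\le(2n)^{q+1}/q!$ ways. Their positive degrees can be chosen in at most $4^q$ ways. Given the degrees, there are at most $q!/\prod_\ell d_\ell!$ sets, because each arises from $\prod_\ell d_\ell!$ of the $q!$ matchings of row half-edges to column half-edges. Therefore

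$$
\sum_{H\text{ connected},\,|H|=q}\mathbb P(H\text{ is light})\le2n(216\beta)^q .
$$

Summing over $q>h$ bounds the probability of a large cluster by $n^{-10}$.

To prove (11), expand the product as a sum over families of clusters. Each such family consists of disjoint light sets, and disjoint sets are light independently. The expectation is therefore at most $\exp\big(\sum_Hx_{|H|}\mathbb P(H\text{ is light})\big)$.

Finally, let $\gamma\ge n^{-0.55}$. Apply (11) with $x_1=0$ and $x_q=\exp(q)$ for $q\ge2$. Except with probability $n^{-10}$, the clusters that are not singles contain at most $C\gamma^2n+10\log n\le\gamma^{5/4}n/4$ entries. The number of entries with $\xi_e\le\gamma^{5/4}/n$ is binomial with mean $\gamma^{5/4}n\ge n^{0.3}$. Except with probability $n^{-10}$, it is at least three quarters of its mean. ∎

### 6.3 Phase 2 Leaves Logarithmically Many Entries

The clusters are small, but they still interact through the $1/n^2$ terms. We show that fixing clusters reduces this interaction enough to fix more of them.

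Condition on a history of the first process in which $\mathcal E$ holds. In this subsection, clusters and singles are those of $A^\circ$ unless stated otherwise. By Lemma 11(a) and (9), the $E_e$ with $e\in A^\circ$ are independent, with densities at most $2n\gamma^{-1/4}$. For a single, the density is also at least $n\gamma^{1/4}/C$ on $\mathcal I^\circ(e)$.

Define

$$
m_r=\frac{n}{100\cdot2^r},\qquad\eta_r=\frac{2\Lambda m_r}{n^2},\qquad 
w_*=\begin{cases}h\gamma^{-13/8}n^{-2}&\text{if }\gamma\ge n^{-0.55},\\ \infty&\text{otherwise.}\end{cases}
$$

In the first case $w_*\le\eta_0$. Put $w_H=0$ if $H$ is a single, and $w_H=w_*$ otherwise.

We run a second process, whose indices are the clusters. It has one step for each $r\ge0$ with $m_r\ge2h$. Let $A'_r$ be the union of the living clusters, so that $A'_0=A^\circ$. The *$r$-th reference* is the scenario with the revealed and recorded values outside $A'_r$, and with pattern $0$ and noise $t$ on $A'_r$.

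For a living cluster $H$, call $x\in W^H$ *clear* if, when the noise of the reference on $H$ is replaced by $x$, some $c$ wins $H$ by $12|H|(\eta_r+w_H)$. If $E_H$ is clear, then $H$ dies, $E_H$ is revealed, and $c$ is recorded.

**Lemma 14.** *For each step $r$, the probability that $\mathcal E$ holds and $|A'_{r+1}|>m_{r+1}$ is at most $n^{-10}$.*

**Proof.** Let $|H|=q$. If $x$ is not clear, then two of the $2^q$ configurations have values of $\Psi$ within $12q(\eta_r+w_H)$ of each other. For each pair of configurations, choose an entry where they differ and condition on the other coordinates of $x$. By Proposition 6(c), the set of values that are not clear has probability at most

$$
p_q=\min\big(1,\ C\,8^qn\gamma^{-1/4}(\eta_r+w_H)\big).
$$

This bound depends only on $q$ and $r$. By Lemma 11(b), the clusters that survive step $r$ are contained in a random family that includes each $H$ independently with probability $p_{|H|}$. Hence (11) gives

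$$
\mathbb E\big[\mathbf 1_{\mathcal E}\exp(20|A'_{r+1}|)\big]\le\exp\Big(2n\sum_{q\ge1}(C\gamma)^q\exp(20q)\,p_q\Big).
$$

If $w_*$ is finite, the exponent on the right is at most

$$
C\gamma^{3/4}n^2\eta_r+C\gamma^{7/4}n^2w_*\le C\gamma^{3/4}m_r+C\gamma^{1/8}h\le m_r .
$$

Otherwise we use $p_q\le1$ for $q\ge2$, and the exponent is at most $C\gamma^{3/4}m_r+C\gamma^2n\le m_r$. Markov's inequality bounds the probability in question by $\exp(m_r-10m_r)\le n^{-10}$. ∎

Rule 3 also needs fixed singles with gains near $\tau$. For a living single $e$, let $\mathcal J_r^\pm(e)$ be the set of $x\in W$ for which

$$
\pm(g_e-\tau)\in[4\eta_r,5\eta_r]
$$

in the $r$-th reference with noise $x$ at $e$.

**Lemma 15.** *Fix a sign and a step $r$ with $\eta_r\ge w_*$. The following event has probability at most $n^{-10}$: $\mathcal E$ holds, $|A'_{r'}|\le m_{r'}$ for all $r'\le r$, and fewer than $h$ singles that are alive at step $r$ have $E_e\in\mathcal J^\pm_r(e)$.*

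**Proof.** Work on the stated bounds for $|A'_{r'}|$, and let $x\in\mathcal J_r^\pm(e)$. Since $5\eta_0\le\Lambda/n$, fact (J) gives $x\in\mathcal I^\circ(e)$. For $r'\le r$, the references $r$ and $r'$ differ only on $A'_{r'}$. By (I), $x$ gives $|g_e-\tau|\le6\eta_{r'}$ in reference $r'$. So $x$ is not clear at any step up to and including $r$.

By Proposition 6(c), the set $\mathcal J_r^\pm(e)$ has length at least $\eta_r/11$. Its probability, given the first process, is therefore at least $p_*=n\gamma^{1/4}w_*/C$. The same reasoning applies at each earlier step. Thus all the sets assigned to a living single have probability at least $p_*$.

Apply Lemma 11(b) to the process that stops at step $r$ and uses $\mathcal J_r^\pm(e)$ as the last set of each living single. The count in question is at least the number of singles whose uniform variable is at most $p_*$. That number is binomial, with mean at least

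$$
\tfrac12\gamma^{5/4}n\,p_*\ge h\gamma^{-1/8}/C\ge100h .
$$

A Chernoff bound completes the proof. ∎

**Lemma 16.** *Suppose that $\mathcal G$ and $\mathcal E$ hold and that none of the events in Lemmas 14 and 15 occurs. Then no phase declines at the price $\tau$.*

**Proof.** By Lemma 12, each cluster of $\bar A$ lies in a cluster of $A^\circ$. So Phase 1 does not decline.

Let $(A,Z)$ be the state at the end of Phase 2. We show by induction that $A\subseteq A'_r$ and that $Z$ takes the recorded values outside $A'_r$. Lemma 12 gives the case $r=0$.

Assume the claim up to a step $r$. Then $\eta\le\eta_r$. Also, for each $r'\le r$, the pair $(Z,E)$ differs from reference $r'$ only on $A'_{r'}$.

We first show that

$$
w\le6\eta_r+12w_*. \tag{12}
$$

We may assume that $w_*$ is finite. Let $r'\le r$ be the largest index with $\eta_{r'}\ge w_*$. Then $\eta_{r'}\le\eta_r+2w_*$. By (I), the singles supplied by Lemma 15 at step $r'$ satisfy

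$$
\pm(g_e(Z)-\tau)\in[3\eta_{r'},6\eta_{r'}].
$$

Since $6\eta_0\le\Lambda/n$, Lemma 10(a) puts them in $\bar A$, where they are also singles. They are fixed, because Rule 2 no longer applies. By Lemma 10(b), their values are $1$ for the positive sign and $0$ for the negative sign. This proves (12).

Now let $H$ die at step $r$ with recorded value $c$. By (I), $c$ wins $H$ at $Z$, for the true data, by $|H|(11\eta_r+12w_H)$. By Lemma 10(b), $c$ agrees with $Z$ on $H\setminus A$.

Suppose that $H$ contains an undecided cluster $H'$ of $\bar A$. The restriction of $c$ wins $H'$ at $Z[c]$ by the same margin. Outside $H'$, the patterns $Z[c]$ and $Z$ differ only on other undecided clusters of $\bar A$. By (I), the restriction wins $H'$ at $Z$ by $|H'|(10\eta_r+12w_H)$. If $|H'|=1$, Rule 2 applies. If $|H'|\ge2$, then $w_H=w_*$, and Rule 3 applies by (12). Either case contradicts the end of Phase 2.

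Thus $H\cap A=\emptyset$ and $Z$ equals $c$ on $H$, which completes the induction. After the last step, $|A|<2h$. So Phase 3 does not decline. ∎

### 6.4 Proof of Theorem 2(b)

By Proposition 7, Algorithm 1 does not decline on $\mathcal G$. By Lemmas 13–16, the failure probability at a given rescaling and price is at most $(4+3h)n^{-10}\le n^{-9}$. The total over rescalings and prices is at most $2n^{-7}$.

It remains to check the final comparison. Consider the patterns with $k_1$ ones that equal $\mathbf 1\{|E_e|>t\}$ outside $A_1$. These include all listed patterns. If the best two are within $n^{-8}$ of each other, then some $e\in A_1$ satisfies

$$
\Big|\min_{Z:\,Z_e=0}\ \max_{Z':\,Z'_e=1}\big(\Phi(Z)-\Phi(Z')\big)\Big|\le n^{-8}.
$$

Fix $e$ and condition on all other entries of $E$. For $E_e\in W$, neither $A_1$ nor $\mathcal G_1$ depends on the value of $E_e$. By Proposition 6(c), on each interval of $W$ the min-max increases with $|E_e|$ at rate at least $t/2$. So the displayed event has probability $O(\gamma n^{-8})$. A union bound over entries and rescalings gives at most $n^{-6}$. The overall failure probability is at most $n^{-5}$. ∎

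## 7. Comparison With Branch and Bound

In this section, we show that the bounds used so far cannot give Theorem 2, whatever the branching rule. The perspective relaxation of Bertsimas, Cory-Wright and Johnson (2023) minimizes

$$
\|D-X-Y\|_F^2+\lambda\,\mathrm{tr}(\Theta)+\mu\sum_e\alpha_e
$$

subject to

$$
Y_e^2\le\alpha_eZ_e,\quad \alpha\ge0,\quad 0\le Z\le1,\quad\sum_eZ_e\le k_1,\quad0\preceq P\preceq\mathbb I,\quad\mathrm{tr}(P)\le k_0,\quad\begin{pmatrix}\Theta&X\\X^\top&P\end{pmatrix}\succeq0 .
$$

Consider any tree whose leaves are convex sets that cover all feasible pairs of a pattern $Z$ and a projection $P$. Its lower bound is the least value of the relaxation over a leaf. This includes branching on entries of $Z$, and convex disjunctions on $P$.

**Proposition 17.** *Let Assumption 1 hold, let $\mu\le1$, and suppose that $m=\lfloor\gamma^{5/4}n^2/200\rfloor\ge1$. On $\mathcal G$, except with probability $2\exp(-m/4)$, every such tree with fewer than $\exp(m/18)$ leaves has a lower bound at least $mt^2/60$ below the optimal value.*

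On $\mathcal G$, the optimal value is at most $t^2n^2$. So for constant $\gamma$, even a small constant relative gap requires $\exp(\Omega(n^2))$ leaves.

**Proof.** By a Chernoff bound, except with the stated probability, there are $m$ entries with $|E_e|\in[0.98t,0.985t]$ and $m$ entries with $|E_e|\in[1.015t,1.02t]$. Match the two groups into pairs.

Let $(X^\star,Z^\star)$ be optimal, and let $P^\star$ project onto the row space of $X^\star$. By Theorem 8, $Z^\star$ selects the second group and not the first. All these entries have residuals of magnitude in $[0.979t,1.021t]$.

For a set $T$ of pairs, let $Z^T$ exchange the two values of $Z^\star$ in each pair of $T$. By Hoeffding's inequality and greedy packing, there are at least $\exp(m/18)$ sets $T$ whose pairwise symmetric differences have size at least $m/3$. With fewer leaves than this, one leaf contains two of the points $(Z^T,P^\star)$. It then contains their midpoint.

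Evaluate the relaxation at this midpoint, with $X=X^\star$ and $\Theta=X^\star X^{\star\top}$. An entry with residual $r$ costs $r^2$ at $Z_e=0$, $\theta r^2$ at $Z_e=1$, and $2\mu r^2/(1+2\mu)$ at $Z_e=\frac12$. The last value is below the average of the first two by

$$
\frac{(1-\theta)r^2}{2(1+2\mu)}\ge\frac{(1-\theta)r^2}6 .
$$

A pair exchanged in both sets therefore adds at most $0.084(1-\theta)t^2$. A pair exchanged in exactly one set saves at least $0.277(1-\theta)t^2$. Since $1-\theta\ge\frac12$, the net saving is at least $\frac12\big(\frac{0.277}{3}-\frac{2\cdot0.084}{3}\big)mt^2\ge mt^2/60$. ∎

## 8. Conclusion

We have shown that Problem (1) can be solved to certified global optimality in polynomial time on noisy planted instances. This holds with a constant fraction of corruptions and without regularization, on instances where perspective branch-and-bound needs exponentially many nodes.

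The result is a complexity guarantee. Its constants are conservative, and we report no experiments. Success is proved when $k_0$ equals the planted rank, the noise entries are independent, and the signal entries are at least comparable to the outlier threshold. This excludes symmetric noise and the weak signals in the largest experiments of Bertsimas, Cory-Wright and Johnson (2023). For weak signals, our $1/n^2$ bound on interactions between entries on different lines no longer applies. Whether exact optimization remains tractable there is open.

## Appendix A. Omitted Proofs

**Proof of Lemma 4.** Rescale so that $\sigma_{k_0}(L)=1$ and $a=1/n$. For a matrix $M$, write $\tilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Let $\Gamma$ be the boundary of the rectangle $[\frac12,B+\frac12]\times[-\frac12,\frac12]$ in the complex plane. It has distance at least $\frac12$ from the spectrum of $\tilde L$, and it does not enclose $0$.

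Put $M=L+F$. The absolute row sums of $\tilde F$, and hence its spectral norm, are at most $1/(20B^2)$. So $\Gamma$ encloses exactly the $k_0$ largest eigenvalues of $\tilde M$, and $\mathcal P(M)$ is unique. With $G(\zeta)=(\zeta\mathbb I-\tilde M)^{-1}$, the matrix $\mathcal P(M)$ is twice the upper right block of

$$
\frac1{2\pi\mathrm i}\oint_\Gamma\zeta\,G(\zeta)\,d\zeta .
$$

The resolvent $G_0$ of $\tilde L$ equals $\zeta^{-1}(\mathbb I+G_0\tilde L)$. By (A1), the entries of $G_0\tilde L$ are at most $2B^2/n$ in modulus on $\Gamma$. So the absolute row sums of $G_0$ are at most $10B^2$. By the Neumann series, those of $G$ are at most $20B^2$. Therefore $G=\zeta^{-1}(\mathbb I+Q)$, where $Q=G\tilde M$ has entries at most $C/n$ in modulus.

Define $G'$ and $Q'$ from $F'$ in the same way, and put $H=\tilde F-\tilde F'$. The resolvent identity gives

$$
\zeta(G-G')=\zeta\,GHG'=\zeta^{-1}\big(H+QH+HQ'+QHQ'\big).
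$$

The term $\zeta^{-1}H$ integrates to zero over $\Gamma$. In the upper right block, the other three terms are bounded by $C$ times a column average, a row average and the overall average of $|F-F'|$, respectively. ∎

**Proof of Proposition 7.** The mean of $L_e^2$ is at least $a^2$, and $\|L\|_\infty\le B^2a$. So at least $3n^2/(4B^4)$ entries have $|L_e|\ge a/2$. Since $L$ is a strong anchor, at most $16B^2\varepsilon^4n^2$ entries have $|E_e|>a/4$. Hence $a/4\le q\le2B^2a$, and

$$
\max(\|L\|_\infty,t)\le\delta_0\le B^7a .
$$

Suppose that $\|X_r-L\|_\infty\le\delta_r$ and $\delta_r\ge t$. Write the argument of $\mathcal P$ as $L+F$. If $|E_e|\le\delta_r$, then $F_e=E_e$. Otherwise $|F_e|\le3\delta_r$. So $|F_e|\le3(\delta_r/t)\min(|E_e|,t)$, and $\|F\|_{\rm av}\le3\varepsilon^2\delta_r$. Lemma 4 gives

$$
\|X_{r+1}-L\|_\infty\le C\varepsilon^2\delta_r\le\delta_{r+1}.
$$

Since $\sigma_1(L)\le2^nt$, some $r\le2n$ has $\delta_r\in[t,2t)$. The next iterate $X$ satisfies $\|X-L\|_\infty\le C\varepsilon^2t$.

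We check that $X$ passes the test. Its singular values are within $C\varepsilon^2\sigma_{k_0}(L)$ of those of $L$. Write its thin SVD as $U'\Sigma'V'^\top$. Then

$$
U'=U\big(U^\top LV'\Sigma'^{-1}\big)+(X-L)V'\Sigma'^{-1},\qquad\|LV'\Sigma'^{-1}\|\le1+C\varepsilon^2 .
$$

So the rows of $U'$ have norm at most $(1+C\varepsilon^2)\sqrt{B/(2n)}+C\varepsilon^2/\sqrt n$. The same holds for $V'$, which gives (A1). The $k_1$-th largest residual of $X$ lies in $[0.98t,1.02t]$, and (A2) follows. The averages in (A3) are at most $C\varepsilon^4t^2$, so (A3) holds as well. ∎

**Proof of Lemma 11.** Part (a) follows by induction. Given the history, each step tests each living vector separately against a set that is already determined.

For (b), construct the process differently. Draw the $\xi_u$ first. At step $r$, kill a living $u$ if $\xi_u>\nu_u(\mathcal I_{r+1}(u))$. In that case, draw $\omega_u$ afresh from $\nu_u$ conditioned on $\mathcal I_r(u)\setminus\mathcal I_{r+1}(u)$. After the last step, draw the remaining vectors independently from their laws conditioned on their final sets.

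By induction, given the history, the living $\xi_u$ are independent and uniform on $[0,\nu_u(\mathcal I_r(u))]$. So each step has the same conditional law as in the original process. By (a), the final draw does too. The two constructions therefore have the same law. ∎

**Proof of Corollary 3.** Let $\varphi$ be the standard Gaussian density. Choose $t_0$ large in terms of $B$, and then $\beta_0$ small in terms of $t_0$ and $B$. Consider the scales $t=1.01^jt_0$ for $j\ge0$. Call $t$ *regular* if $\varphi(0.97t)\ge k_1/n^2$, or if case (ii) holds and $t\le s/2$. The regular scales form an initial segment of length $O(n)$, and they all satisfy $t\le2a$.

*Assumption 1 holds at every regular scale.* Suppose first that $\varphi(0.97t)\ge k_1/n^2\ge\alpha$. On $W$, the density of $E_e=S_e+N_e$ lies between $\varphi(1.02t)/2$ and $2\varphi(0.97t)$. Since $\frac54(0.97)^2>(1.02)^2$, we may take $\gamma=2t\varphi(0.97t)$.

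Suppose instead that case (ii) holds and $t\le s/2$. On $W$, the density lies between $\frac12\big(\varphi(1.02t)+\frac{\alpha}{2s}\big)$ and $\varphi(0.98t)+\frac{\alpha}{2s}$. We may take $\gamma=t\varphi(0.98t)+\frac{\alpha t}{2s}$.

*The threshold falls at a regular scale.* Since $k_1\le\beta_0n^2$, the $k_1$-th largest $|E_e|$ is at least $t_0$ with high probability. At the first scale $t$ that is not regular, uncorrupted entries contribute at most $0.1k_1/n^2$ to $\mathbb P(|E_e|\ge t)$. Corrupted entries contribute at most $\alpha\le0.5k_1/n^2$ in case (i). In case (ii) we have $t>s/2$, so they contribute at most $0.6\alpha\le0.6k_1/n^2$.

Since $k_1\to\infty$, a Chernoff bound shows that, with high probability, fewer than $k_1$ entries reach this scale. Hence the $k_1$-th largest $|E_e|$ lies in $[t,1.01t]$ for some regular $t$.

*The matrix $L$ is a strong anchor at every regular scale.* With high probability, $\max_eN_e^2\le6\log n$, every line has mean $N_e^2$ at most $2$, and every line has at most $2\beta_0n$ corrupted entries. Then $\theta E_e^2\le12$ for all $e$, which together with $t\le2a$ gives (A2) with $B/2$. The averages in (A3) are at most $15+2\beta_0t^2\le\varepsilon^4t^2$.

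The corollary follows from Theorem 2 and a union bound over the regular scales. ∎
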